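# Alternating Index: Provably Constant-Competitive Latency for Cascades under Arbitrary Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascaded inference saves computation by letting easy queries exit early. Its theory, including the T-Tamer framework, measures latency by the computation spent on one isolated query. On a shared server, queries also wait for one another, and their running times are revealed only as they run. The Gittins index schedules such queries optimally when they arrive together or as a Poisson stream. For general traffic, no constant-factor guarantee was known, to our knowledge.

We give one. For every arrival sequence and all independent size distributions, a simple online scheduler has expected total latency at most 175 times that of the best scheduler that knows the distributions and all future arrivals. It needs no extra speed and uses only the median of each query's remaining work. The Gittins index itself has an unbounded ratio, even for cascades with two exits.

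We then let the server choose routes and exits as well. A constant ratio is impossible at equal speed. With any positive amount of spare capacity, the problem reduces to one single-query problem per arrival, with no multiplicative penalty on prediction loss.

## 1 Introduction

A cascade answers a query by running sub-models until it is satisfied with an answer. Yang, Zhang, Morgenstern and Xu (2025) formalize this as costly exploration over a directed acyclic graph (DAG). They derive index policies that balance prediction loss against computation. Their motivating application is a platform that must serve a *stream* of queries at low average latency, but their guarantees concern one query at a time.

The two settings differ once queries share a server. Time spent on one query delays the others, and under load this waiting can dominate latency. If running times were known, serving the shortest remaining processing time (SRPT) would be optimal for every arrival sequence (Schrage, 1968). In a cascade, only a distribution is known, and it changes with every intermediate output.

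This leads to a basic question of stochastic scheduling: *is knowing the distributions enough to be within a constant factor of optimal, whatever the traffic?* We show that it is.

### 1.1 Applications and Prior Work

The model covers early-exit networks, inter-model cascades, and generation with uncertain output length. In scheduling terms, it is preemptive single-machine stochastic scheduling with release dates, minimizing expected total flow time. Appendix A credits the techniques we build on.

**Known Distributions.** The Gittins policy is optimal for simultaneous arrivals (Sevcik, 1974) and for Poisson arrivals (see Scully and Harchol-Balter, 2021). Hong and Scully (2024) bound its additive suboptimality for renewal arrivals. For arbitrary release dates, Megow and Vredeveld (2014) obtain a 2-approximation for *completion times*. These are measured from time zero, so the result gives no multiplicative guarantee for latency.

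**Unknown or Estimated Sizes.** Without information on sizes, the best randomized ratio for $n$ jobs is $\Theta(\log n)$ (Motwani et al., 1994; Becchetti and Leonardi, 2004). This $O(\log n)$ is also the best previous ratio we know for general distributions. Constant ratios are known for special distributions (Becchetti et al., 2006), and when every size is estimated within a constant factor (Becchetti et al., 2004; Azar et al., 2021, 2022; Gupta et al., 2026).

### 1.2 Our Results

- **No Constant Ratio for the Gittins Index** (§3). The natural index rule can lose a factor $\Omega(\log n/\log\log n)$.
- **A Constant-Competitive Scheduler** (§4, main result). Fix any routing and exit rules, and hence any level of accuracy. At *every* time, our scheduler's expected number of unfinished queries is at most 175 times the minimum possible. Outputs within a query may be arbitrarily correlated. Rough estimates of medians suffice for a constant ratio.
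- **The Full Trade-off over General DAGs** (§5). When the server also chooses routes and exits, every online policy loses a factor $\Omega(n^{1/3})$. At speed $(1+\varepsilon)^2$, a congestion price gives ratio $8/\varepsilon^2$, and this factor falls on latency alone.

## 2 Problem Formulation

Until §5, each query has a fixed routing and exit rule. Scheduling therefore affects latency but not accuracy.

**Notations.** Time is divided into slots $t=0,1,2,\dots$, whose physical length can be arbitrarily small. Query $j\in[n]$ is released at the start of slot $a_j$ and needs $P_j$ slots of service. Its *age* is the service it has received. It is *alive* if it is released and unfinished. In each slot the server serves at most one alive query, and preemption is free.

**Assumption 2.1 (Sizes).** $P_j$ is a bounded random positive integer. A filtration $(\mathcal F_j^k)_{k\ge0}$ describes what is known about query $j$ at age $k$, and $\{P_j\le k\}\in\mathcal F_j^k$.

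**Assumption 2.2 (Independence).** The trajectories of different queries are independent, and may have different laws. Release times are arbitrary but fixed in advance.

Random release times independent of the trajectories are covered by conditioning.

**Definition 2.3 (Non-Anticipating / Online Scheduler).** A scheduler is **non-anticipating** if its decisions depend only on the laws, the release times, independent random bits, and the information revealed so far. It is **online** if, in addition, it knows nothing about a query before its release.

**Problem 2.4 (Serving under Load).** Let $N^\pi(t)$ be the number of queries alive at the start of slot $t$ under scheduler $\pi$. Minimize the expectation of the total latency
$$\mathrm{Lat}^\pi=\sum_t N^\pi(t).$$
An online scheduler is *$C$-competitive* if its expected total latency is at most $C$ times that of every non-anticipating scheduler.

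The benchmark knows future traffic but not future outputs. The latter restriction is necessary. Against a benchmark that sees realized sizes, the $\Omega(\log n)$ bound of Motwani et al. (1994) applies even when the distributions are known.

## 3 On Scheduling with the Gittins Index

### 3.1 Connection to Dynamic Indexing

Yang et al. observe that their index on several independent lines is a Gittins index. The corresponding scheduler gives a query with remaining size $R$ the *rank*
$$\inf_{\tau\ge1}\frac{\mathbb E[\min(R,\tau)]}{\Pr[R\le\tau]},$$
where $\tau$ ranges over stopping times and both quantities are conditioned on the query's current state. It serves a query of smallest rank. The rank lies between the smallest and the largest possible values of $R$.

### 3.2 Gittins under Load: No Constant Approximation

**Theorem 3.1 (Failure of the Gittins Index).** The Gittins scheduler has competitive ratio $\Omega(\log n/\log\log n)$, even if every size takes at most two values.

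*Proof.* Fix $d\ge2$. Let $K=4d$, $y_i=2K^{2(d-i)}$ and $p_i=Ky_{i-1}$. Query $i\in[d]$ has size $p_i-y_{i-1}+y_i$ with probability $2/K$, and size $p_i$ otherwise. It reveals only whether it has finished. Set
$$a_1=0,\qquad a_2=p_1-y_0,\qquad a_{i+1}=a_i+p_i\quad(2\le i\le d).$$
From time $a_{d+1}$, release one unit-size query per slot for $H=\sum_ip_i$ slots.

With probability at least $1/2$, all $d$ queries have their larger size. On this event we claim that, at time $a_{i+1}$, query $i$ has $y_{i-1}$ slots left and each query $k<i$ has a known remainder $y_{k-1}-y_k$.

The claim holds for $i=1$. Suppose it holds for some $i<d$. During the next $y_i$ slots, query $i$ has rank at most $Ky_i/2$, because of its early exit. All other ranks exceed $(K-1)y_i$, so query $i$ is served. It fails to exit, and its rank becomes $(K^2-1)y_i>p_{i+1}$. Query $i+1$ is then served for the $p_{i+1}-y_i$ slots that remain before $a_{i+2}$. This proves the claim.

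At time $a_{d+1}$ all $d$ queries are alive with rank at least 2, so they wait through the whole unit stream. The expected latency is at least $dH/2$.

Always serving the newest alive query keeps at most two queries alive and finishes within $2H$ slots. Its latency is at most $4H$. The ratio is therefore at least $d/8$, and $n=e^{O(d\log d)}$. ∎

Each attempt to finish an old query delays the next query just enough to repeat the situation at a smaller scale. Our scheduler breaks this chain.

## 4 Indexing over a Shared Queue

### 4.1 Forecasts and Labels

The scheduler needs one number from the distribution at each state. Fix $q\in(0,1/2]$. Throughout, powers of two are $1,2,4,\dots$.

**Definition 4.1 (Forecast).** A *$q$-forecast* assigns to each unfinished query of age $k$ an $\mathcal F_j^k$-measurable power of two $m=m_j(k)$ such that
$$\Pr[P_j-k\le m\mid\mathcal F_j^k]\ge q,\qquad \Pr[P_j-k>m/2\mid\mathcal F_j^k]\ge q.\tag{1}$$

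The conditional median, rounded up to a power of two, is always a $\frac12$-forecast.

Forecasts are also easy to learn. For a cascade with $M$ states, draw $O(\log(M/\delta))$ independent remaining sizes from each state. By the Dvoretzky–Kiefer–Wolfowitz inequality, the rounded empirical medians form a $\frac14$-forecast with probability at least $1-\delta$.

**Definition 4.2 (Blocks and Labels).** Divide the service of each query into consecutive *blocks*.

- The first block has *label* $m_j(0)$.
- A block with label $b$ lasts $b$ slots of service, or until the query finishes.
- If it ends at age $k<P_j$, the next block has label $\max\{b,m_j(k)\}$. When the label strictly increases, the query is *promoted*.

The label $b_j$ of a query is the label of the block containing its next slot of service.

Blocks depend only on the query's own trajectory, not on the schedule. Labels never decrease.

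### 4.2 The Alternating Index

Let $\gamma$ be the least integer with $4^\gamma\ge1024/q^4$, and let $\Gamma=4^\gamma/2$. The scheduler keeps each alive query either in a *pool* or on a *stack*. The bottom of the stack has height 1.

**Definition 4.3 (Alternating Index).** A query with label $b_j$ and current forecast $m_j$ has index
$$\sigma_j=\begin{cases}\min\{b_j,\ \Gamma m_j\}&\text{if it is on the stack at even height},\\ b_j&\text{otherwise}.\end{cases}$$

> **Algorithm 1: Serving via the Alternating Index.** In each slot:
> 1. Add newly released queries to the pool.
> 2. If the pool is nonempty, let $j$ have the smallest label in it. Push $j$ onto the stack if the stack is empty or $b_j$ is strictly less than the index of the top query.
> 3. Serve the top query, if there is one.
> 4. If that query finishes, remove it. If it is promoted, move it to the pool.

A query at even height gains priority when it is likely to finish soon. A query at odd height never does.

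### 4.3 Provable Efficiency

**Theorem 4.4 (Constant Competitiveness and Efficiency).** Let $N(t)$ be the number of alive queries under Algorithm 1 with a $q$-forecast. For every non-anticipating scheduler $\pi$ and every $t$,
$$\mathbb E N(t)\le C_q\,\mathbb E N^\pi(t),\qquad C_q=\frac87\Big(1+\frac2q+\frac{3\gamma+16}{q^2}\Big).$$
In particular, with median forecasts, Algorithm 1 is 175-competitive. It uses $O(1)$ forecast evaluations and priority-queue operations per slot and per release.

The two parities play different roles. While a query at odd height is covered, the server works only on later arrivals, so no competitor can have done more total work on them. The query just above it has a substantial amount of work left with constant probability. Together, the two force the competitor to have unfinished work at their scale. This bounds the stack.

The price is that a query at even height can delay queries with smaller labels. We show that this delay is rarely large relative to those labels, which bounds the pool. Appendix B gives the full proof.

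## 5 Extension: Routing and Stopping over General DAGs

We now let the server choose which sub-models to run and when to answer. Each query has a finite DAG of sub-models with known costs and finitely many possible outputs. Correlations within a query are arbitrary, and recall may be allowed or forbidden. Assumption 2.2 remains in force.

A *plan* is a possibly randomized routing and stopping rule for one query. It determines a loss $L_j\ge0$ and a total work $P_j\ge0$. A *serving policy* schedules preemptively in continuous time, and may use everything it has observed in each routing or stopping decision. For $\lambda>0$, the objective is
$$\mathbb E\Big[\sum_jL_j+\lambda\,\mathrm{Lat}\Big].$$

### 5.1 Without Spare Capacity

**Theorem 5.1 (Impossibility at Equal Speed).** Every online serving policy, randomized or not, has competitive ratio $\Omega(n^{1/3})$.

The proof is in Appendix C.1. The phenomenon is known for scheduling with rejection (Bansal et al., 2003).

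### 5.2 With Spare Capacity

Fix $\varepsilon\in(0,1]$ and let $s=1+\varepsilon$. Number the queries in order of release.

When query $j$ arrives, the plans of earlier queries are already fixed. Consider a hypothetical SRPT server of speed $s$ that receives their sizes. Let $X_i$ be the work it has left on query $i$ at time $a_j$. Define the *congestion price*
$$g_j(p)=\frac1s\Big(p+\mathbb E\sum_{i<j}\min\{X_i,p\}\Big).$$
The expectation is unconditional, so it depends only on the earlier plans, laws and release times.

> **Algorithm 2: Serving via Congestion Prices.** Give query $j$, at its release, a plan minimizing $\mathbb E[L_j+\frac\lambda2g_j(P_j)]$. At all times, share the server equally among the alive queries of smallest age.

**Theorem 5.2 (Congestion Pricing over General DAGs).** Run Algorithm 2 at speed $(1+\varepsilon)^2$. For every non-anticipating serving policy $\pi$ at speed 1,
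$$\mathbb E\Big[\sum_jL_j+\frac{\varepsilon^2}{8}\,\lambda\,\mathrm{Lat}\Big]\le\mathbb E\Big[\sum_jL_j^\pi+\lambda\,\mathrm{Lat}^\pi\Big].$$

On a Markovian line with recall, choosing the plan is exactly the problem solved by Yang et al., with the increments of $\frac\lambda2g_j$ as edge costs. On other DAGs, the theorem is a reduction to the single-query problem, which may itself be hard. The proof is in Appendix C.2.

## 6 Conclusion

Distributional knowledge suffices for constant-competitive latency under arbitrary traffic, and conditional medians are all the knowledge required. With a little spare capacity, single-query routing and stopping methods also extend to a shared server. The best possible constant remains open, as do models with batching or preemption costs.

# Appendix

## A More Details from the Literature

**Partial Clairvoyance.** Separating untouched jobs from a stack of partly served ones comes from scheduling with size estimates (Becchetti et al., 2004; Azar et al., 2021; Gupta et al., 2026). The ZigZag algorithm of Azar et al. (2022) already gives successive partly served jobs different roles. Gupta et al. (2025) and Lindermayr et al. (2026) study sizes that are revealed during execution. These guarantees depend on a worst-case parameter, such as the estimation error or the number of revelations per job. In our setting, neither the realized forecast error nor the number of blocks has a uniform bound.

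**Queueing.** Prioritizing by a running maximum of estimates appears in Scully et al. (2020b). Counting jobs by summing the relevant work over priority thresholds is due to Scully et al. (2020a). Their *recycled* jobs correspond to our queries whose index falls below a threshold. The new steps here are the alternating use of forecasts and the lag bound of Lemma B.5, which needs no stationarity.

**Congestion Prices.** Algorithm 2 adapts the marginal-cost rule and analysis of Anand et al. (2012), with plans in place of machines. Gupta et al. (2020) use a stochastic version for completion times.

## B More Details from Indexing over a Shared Queue

Fix $t$ and a non-anticipating scheduler $\pi$. Run $\pi$ and Algorithm 1 on the same trajectories. The state "at time $t$" is the state after step 1 of slot $t$.

Write $N=N(t)$ and $N^\pi=N^\pi(t)$. Let $h$ be the stack height and $F$ the pool size, so that $N=h+F$.

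Call an alive query of Algorithm 1 *long* if its remaining size exceeds half its current forecast. Call a block *open* if its query is released by time $t$ and $\pi$ has not completed the block. This includes blocks that $\pi$ has not started. Let $B$ be the number of open blocks.

### B.1 Basic Properties

**Lemma B.1 (Conditioning).** Under any non-anticipating scheduler, the inequalities (1) hold at a query's current age, and at any later stopping age, even after conditioning on the scheduler's history and the complete trajectories of all other queries. Consequently:

1. Given the history of Algorithm 1, each alive query is long with probability at least $q$.
2. Given a scheduler's history, each alive query has at most $3/(2q)$ uncompleted blocks in expectation. In particular, $\mathbb EB\le\frac3{2q}\mathbb EN^\pi$.

*Proof.* Fix the scheduler's random bits and the trajectories of all queries other than $j$. By independence, this does not change the law of $j$. Whether $j$ receives its $(k+1)$-st slot before a given time is then determined by $\mathcal F_j^k$. So its age at that time is a stopping time for $(\mathcal F^k_j)$, and the history is determined by the stopped trajectory. The inequalities (1) hold at stopping times, by splitting according to the value of the stopping time. This gives the first assertion and item 1.

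A block's label is at least the forecast at its start. Hence each new block is the last with conditional probability at least $q$. Including the current block, the expected number of uncompleted blocks is at most $1+1/q\le3/(2q)$. ∎

**Lemma B.2 (Invariants).**

1. A query in the pool is at the start of a block, and its label equals its forecast.
2. A query's index changes only when it is served.
3. If $x'$ is directly above $x$ on the stack, then $\sigma_{x'}\le b_{x'}\le\sigma_x/2$.
4. The query served has the smallest index among all alive queries.
5. If $N\ge1$, then $N^\pi\ge1$.

*Proof.* Queries enter the pool only on release or promotion, which gives item 1. A push therefore does not change an index. A query's height is constant while it stays on the stack, so item 2 follows.

Item 3 holds when $x'$ is pushed, because labels and indices are powers of two. It persists because $x$ is not served and $b_{x'}$ does not change while $x'$ stays on the stack. Item 4 follows from item 3 and step 2.

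For item 5, note that Algorithm 1 never idles while a query is alive. Let $s$ be the first slot of its current busy period. The total size released in $[s,t]$ exceeds $t-s$, so $\pi$ cannot finish it before slot $t$. ∎

### B.2 The Stack

**Lemma B.3 (Stack Height).**
$$\mathbb Eh\le\Big(1+\frac2q+\frac{3\gamma+4}{q^2}\Big)\mathbb EN^\pi.$$

*Proof.* Let $x_1,\dots,x_h$ be the stack at time $t$, from bottom to top. Fix an odd $i<h$, and let $u<t$ be the last slot in which $x_i$ was served. A pushed query is served in the same slot, so $x_i$ has stayed on the stack since slot $u$, with the same height and label.

Because $i$ is odd, the index of $x_i$ in slot $u$ was $b_{x_i}$. Every other query alive in that slot was therefore either below $x_i$, or in the pool with label at least $b_{x_i}$.

Each of the slots $u+1,\dots,t-1$ serves a query above $x_i$, whose label is less than $b_{x_i}$. Since labels never decrease, that query belongs to the set $J$ of queries released after $u$. In particular, $x_{i+1}\in J$.

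Let $k_j$ and $k_j^\pi$ be the ages at time $t$ under the two schedulers. Algorithm 1 has spent $t-u-1$ slots on $J$, and $\pi$ cannot have spent more. Hence
$$\sum_{j\in J}(k_j-k_j^\pi)_+\ \ge\ \sum_{j\in J}(k_j^\pi-k_j)_+.$$

Suppose that $x_{i+1}$ is long and that $\pi$ has finished it. Then the right side exceeds $m_{x_{i+1}}/2$. Because $i+1$ is even, this is at least $\sigma_{x_{i+1}}/(2\Gamma)$. The left side counts slots that lie in open blocks with labels below $b_{x_i}$, and a block is no longer than its label. Therefore
$$\sum_{\substack{\text{open blocks}\\ \text{with label }b<b_{x_i}}}\min\Big\{1,\frac{2\Gamma b}{\sigma_{x_{i+1}}}\Big\}\ \ge\ 1.\tag{2}$$

Now fix one open block, with label $b$. The odd $i<h$ with $b_{x_i}>b$, if any, form an initial segment $1,3,\dots,i^*$. For $i=i^*-2k$ with $k\ge1$, Lemma B.2(3) gives
$$\sigma_{x_{i+1}}\ge2^{2k-1}b_{x_{i^*}}\ge4^kb.$$
So the block's total contribution to all the inequalities (2) is at most
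$$1+\sum_{k\ge1}\min\{1,4^{\gamma-k}\}=\gamma+\tfrac43.$$

It follows that at most $N^\pi+(\gamma+\frac43)B$ queries at even height are long. By Lemma B.1,
$$q\,\mathbb E\lfloor h/2\rfloor\le\Big(1+\frac{3\gamma+4}{2q}\Big)\mathbb EN^\pi.$$
Finally, $h\le2\lfloor h/2\rfloor+N^\pi$ by Lemma B.2(5). ∎

### B.3 The Lag at Each Scale

Fix a power of two $r$. Call an alive query *low* if its index is at most $r$. There are two kinds of low query, and we define the *low work* of each.

- **Label at most $r$.** Its low work is the number of its remaining slots that lie in blocks with label at most $r$.
- **Label greater than $r$.** Such a query is at even height and has $\Gamma m_j\le r$. Its low work is the number of further slots until it finishes or first has $\Gamma m_j>r$. It cannot be promoted earlier, since its forecast stays below its label.

In both cases, the query stays low until exactly its low work has been served. It is then finished or has index greater than $r$.

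Let $W_r(s)$ be the total low work at time $s$. Let $W_r^\pi$ be the number of slots that $\pi$ has left, at time $t$, in open blocks with label at most $r$.

Call slot $u$ *quiet* if $W_r(u)=0$, and regard slot $-1$ as quiet. For a quiet $u$, let $S_u$ be the low work, just after slot $u$, of the query served in that slot. Set $S_u=0$ if there is no such query or it is not then low. If $S_u>0$, the query is of the second kind.

Let $A(u,s)$ be the total length of the blocks with label at most $r$ that belong to queries released in $(u,s]$. By Lemma B.2(2) and (4), in a slot that is not quiet the server does low work, and no other query becomes low. So if $u<s$, slot $u$ is quiet, and no slot strictly between them is quiet, then
$$W_r(s)=S_u+A(u,s)-(s-u-1).\tag{3}$$

Define
$$I_u=\max\Big\{0,\ \max_{u<s\le t}\big[s-u-1-A(u,s)\big]\Big\},\qquad D_r=\sum_{\text{quiet }u<t}(S_u-I_u)_+.$$
Here $I_u$ measures the spare time left by later arrivals. The *lag* $D_r$ is the part of the old query's low work that this spare time does not absorb. Importantly, $I_u$ depends only on queries released after $u$.

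**Lemma B.4 (Work Comparison).** At most one term of $D_r$ is positive, and
$$D_r\le W_r(t)\le W_r^\pi+D_r.$$

*Proof.* Suppose $u$ is quiet and $S_u>I_u$. By (3) and induction on $s$, we have $W_r(s)\ge S_u-I_u>0$ for all $u<s\le t$. So $u$ is the last quiet slot up to $t$. This proves uniqueness and the first inequality.

The second inequality is trivial if $t$ is quiet. Otherwise let $u$ be the last quiet slot before $t$. Counting only the queries released after $s$ shows that, for $u\le s\le t$,
$$W_r^\pi\ge A(s,t)-(t-s-1)_+.$$
If $I_u=0$, take $s=u$ and apply (3). If $I_u>0$, take the $s$ that attains it. Then
$$W_r(t)=(S_u-I_u)+A(s,t)-(t-s)\le D_r+W_r^\pi.\qquad∎$$

A bound of order $r$ on each $D_r$ would still lose a term for every scale. The next lemma instead charges large lags to a small fraction of the algorithm's own queue.

**Lemma B.5 (Large Lags Are Rare).** Summing over all powers of two,
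$$\sum_r\mathbb E\Big(\frac{D_r}r-\frac q4\Big)_+\le\frac{16}{q^3\Gamma}\,\mathbb EN.$$

*Proof.* We first show that, for every $x\ge0$,
$$\mathbb E(D_r-x)_+\le\frac r{q\Gamma}\Pr[D_r>x].\tag{4}$$
If $r<\Gamma$, then $D_r=0$. So assume that $r/\Gamma$ is a positive integer.

Fix a deterministic $u<t$. Condition on the history through slot $u$ and on the trajectories of all queries released after $u$. This determines $I_u$ and whether $u$ is quiet. Suppose it is quiet, and put $z=\lfloor I_u+x\rfloor$.

The event $\{S_u>I_u+x\}=\{S_u>z\}$ is determined by the next $z$ slots of service of the query served in slot $u$. On this event, its forecast after those slots is at most $r/\Gamma$. By Lemma B.1, it finishes within $r/\Gamma$ more slots with probability at least $q$. If its low work lasts longer, the same argument applies again. Thus, under our conditioning,
$$\mathbb E(S_u-I_u-x)_+\le\frac r{q\Gamma}\Pr[S_u>I_u+x].$$
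Take expectations and sum over $u$. By Lemma B.4 the events on the right are disjoint, which proves (4).

Now apply (4) with $x=qr/4$. Markov's inequality and $D_r\le W_r(t)$ give
$$\mathbb E\Big(\frac{D_r}r-\frac q4\Big)_+\le\frac4{q^2\Gamma}\cdot\frac{\mathbb EW_r(t)}r.$$
It remains to show that $\sum_r\mathbb EW_r(t)/r\le4\,\mathbb EN/q$. Condition on the history at time $t$, and consider one alive query, of age $k$.

*Low work of the first kind.* An uncompleted block with label $b$ contributes at most $b\sum_{r\ge b}1/r=2$. By Lemma B.1, the expected total is at most $3/q$.

*Low work of the second kind.* Let $M_i$ be the largest forecast at ages $k,\dots,i$. The slot taking the query from age $i$ to age $i+1$ is counted only for $r\ge\Gamma M_i$. It therefore contributes at most $2/(\Gamma M_i)$. Cut the query's future into consecutive pieces, where a piece starting at age $i$ lasts $m_j(i)$ slots or until the query finishes. Each piece contributes at most $2/\Gamma$, and is the last with conditional probability at least $q$. The expected total is at most $2/(q\Gamma)\le1/q$. ∎

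### B.4 The Pool

**Lemma B.6 (Pool Size).**
$$\mathbb EF\le\frac{12}{q^2}\mathbb EN^\pi+\frac18\mathbb EN.$$

*Proof.* Let $G_r$ be the number of long pool queries with label $r$. By Lemma B.2(1), each contributes more than $r/2$ to $W_r(t)$. Lemma B.4 gives
$$G_r\le\frac{2W_r^\pi}r+\frac q2+2\Big(\frac{D_r}r-\frac q4\Big)_+.$$
Sum this only over the labels present in the pool, of which there are at most $F$. Each open block contributes at most 2 to $\sum_rW_r^\pi/r$, so
$$\sum_rG_r\le4B+\frac q2F+2\sum_r\Big(\frac{D_r}r-\frac q4\Big)_+.$$
The left side has expectation at least $q\,\mathbb EF$. Lemmas B.1 and B.5 therefore give
$$\frac q2\,\mathbb EF\le\frac6q\,\mathbb EN^\pi+\frac{32}{q^3\Gamma}\,\mathbb EN.$$
The claim follows from $\Gamma\ge512/q^4$. ∎

**Proof of Theorem 4.4.** Adding Lemmas B.3 and B.6 gives
$$\frac78\,\mathbb EN\le\Big(1+\frac2q+\frac{3\gamma+16}{q^2}\Big)\mathbb EN^\pi.$$
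For $q=1/2$ we have $\gamma=7$, so $C_q=\frac87\cdot153<175$. Summing over $t$ bounds the total latency.

For the implementation, store the pool in a priority queue keyed by label. Only the query just served and the newly released queries need new forecasts. ∎

## C More Details from Routing and Stopping over General DAGs

### C.1 Proof of Theorem 5.1

Let $\lambda=1$ and fix an integer $R\ge2$. A *mandatory* query must run one model of cost $R$, and has loss 0. An *optional* query either returns a default answer at once with loss $R^2$, or runs a model of cost 1 and has loss 0.

Instance I has $R$ mandatory queries at time 0, and one optional query at each time $0,\dots,R^2-1$. Running the optional queries first costs at most $R^2+2R^3\le3R^3$.

Instance II adds one mandatory query at each time $R^2+iR$, for $0\le i<R^3$. Returning the default for every optional query costs at most $R^4+R^3+R^4\le3R^4$.

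The two instances agree before time $R^2$. Let $E$ be the event that the online policy has spent at least $R^2/2$ time on mandatory queries by then.

- On $E$, at least $R^2/2$ optional queries have not completed their model. Each either pays $R^2$ or finishes later, and the $i$-th to finish later has latency at least $i$. The cost in instance I is at least $R^4/8$.
- Off $E$, in instance II the pending mandatory work stays at least $R^2/2$ for $R^4$ time units. At least $R/2$ queries are alive throughout, so the cost is at least $R^5/2$.

One of the two cases has probability at least $1/2$. The ratio is therefore at least $R/48$, and $n=O(R^3)$. ∎

### C.2 Proof of Theorem 5.2

We use the following theorem of Kalyanasundaram and Pruhs (2000). On any instance with fixed sizes, sharing the server among the jobs of smallest age at speed $1+\varepsilon$ gives total latency at most $1+1/\varepsilon$ times the optimum at speed 1.

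Consider the hypothetical speed-$s$ SRPT schedule of all $n$ queries under the chosen plans. Let $\nu(t)$ be its expected number of alive queries at time $t$. Let $\Lambda=\int\nu(t)\,dt$ be its expected total latency.

**The prices sum to $\Lambda$.** Adding query $j$ to the SRPT instance of queries $1,\dots,j-1$ raises the total latency by exactly
$$\frac1s\Big(P_j+\sum_{i<j}\min\{X_i,P_j\}\Big).$$
The plans are chosen without looking at realized outputs, so $P_j$ is independent of the $X_i$. Hence $\sum_j\mathbb Eg_j(P_j)=\Lambda$.

**The competitor's prices.** Fix $t\ge a_j$. The earlier queries that the hypothetical schedule finishes during $[a_j,t]$ have $\sum X_i\le s(t-a_j)$. Every other query with $X_i>0$ is alive at $t$. So for all $p\ge0$,
$$g_j(p)\le\frac ps+(t-a_j)+\frac{p\,\nu(t)}s.$$

Let $T_j$ be the set of times at which $\pi$ serves $j$. It has measure $P_j^\pi$. If $P_j^\pi>0$, put $p=P_j^\pi$ and average the inequality over $t\in T_j$. Both $P_j^\pi$ and $t-a_j$ are at most the latency of $j$ under $\pi$. Since $g_j(0)=0$ and the sets $T_j$ are disjoint, summing over $j$ gives
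$$\sum_jg_j(P_j^\pi)\le2\,\mathrm{Lat}^\pi+\frac\Lambda s.$$
If $\pi$ shares the server, the same bound follows by averaging with respect to its service rates, which sum to at most 1.

**Comparing plans.** The law of $(L_j^\pi,P_j^\pi)$ is attained by a randomized plan for query $j$ alone. This plan simulates $\pi$ with independent copies of all other queries. By the choice of plans in Algorithm 2,
$$\mathbb E\sum_jL_j+\frac\lambda2\Lambda\le\mathbb E\Big[\sum_jL_j^\pi+\lambda\,\mathrm{Lat}^\pi\Big]+\frac{\lambda\Lambda}{2s}.$$
Moving the last term to the left leaves the coefficient $\lambda\varepsilon/(2s)$ on $\Lambda$.

Finally, the realized sizes do not depend on the schedule. Apply the Kalyanasundaram–Pruhs theorem to each realization, with both speeds multiplied by $s$. This gives $\mathbb E\,\mathrm{Lat}\le(s/\varepsilon)\Lambda$ for the real server of speed $s^2$. The theorem follows because $\varepsilon^2/(2s^2)\ge\varepsilon^2/8$. ∎
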